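# On the speed-up of multiproposal Langevin algorithms for strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pozza and Zanella proved a poly-logarithmic limit on the gain from using $K$ Gaussian random walk proposals per iteration, and expected a similar limit for gradient-based proposals. We answer this question for reversible schemes whose candidates are Langevin proposals with a common step size. Targets are smooth and strongly log-concave on $\mathbb R^d$, and constants depend only on the condition number. First, we determine the order of the optimal expected squared jump distance for every such target and every $K$. For $\log K\le d$, the best possible gain over the optimally tuned Metropolis-adjusted Langevin algorithm (MALA) has order between $(1+\log K)^{1/3}$ and $1+\log K$, and both extremes occur. The proof rests on a two-sided, target-by-target estimate of the acceptance rate of MALA. Secondly, we show that the logarithmic limit fails for the spectral gap. On a nearly Gaussian target, Multiple-try Metropolis beats MALA with any fixed step size by a factor of order $K$, for all $K\le\sqrt d/\log d$.

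## 1 Introduction

A multiproposal Markov chain Monte Carlo (MP-MCMC) algorithm draws $K$ candidates at each iteration and moves to at most one of them. The candidates can be evaluated in parallel, so the value of these algorithms depends on how quickly their efficiency grows with $K$. Pozza & Zanella (2024) showed that no reversible scheme multiplies the spectral gap of its single proposal counterpart by more than $K$. For Gaussian random walk candidates and well-conditioned log-concave targets, they bounded the gap by a multiple of $(\log K+\log d)^2/d$. A single proposal already achieves order $1/d$, so the gain is at most poly-logarithmic.

The same authors expected similar results for gradient-based candidates. In a simulation with Langevin proposals, they saw the expected squared jump distance (ESJD) grow roughly like $(1+\log K)^{1/2}$. They identified the lack of tight bounds for $K=1$ as the main obstacle to a proof. The difficulty is that the Metropolis-adjusted Langevin algorithm (MALA) has no single rate. In stationarity, its best step size has order $d^{-1/3}$ on smooth product targets (Roberts & Rosenthal, 1998), but is close to $d^{-1/2}$ on other equally well-conditioned ones (Chewi et al., 2021). Comparing a uniform upper bound for $K$ proposals with a uniform lower bound for one proposal therefore loses a power of $d$. To identify the gain, both algorithms must be analysed on each individual target.

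In this paper we carry out that analysis for smooth, strongly log-concave targets and reversible schemes, up to constants depending on the condition number. We introduce a function $\Lambda(h)$ that measures how much the Langevin diffusion smooths the gradient of the log-density in time $h$. It gives the order of the relative entropy needed to make the Langevin proposal reversible (Theorem 1), and hence the exponent of the acceptance rate of MALA. The best scheme with $K$ candidates can afford the step size at which $\Lambda(h)$ reaches $1+\log K$, and no more (Theorem 2). It follows that the gain in ESJD is at most of order $1+\log K$ on every target, and this bound is attained.

Section 4 turns to the spectral gap. We prove a Langevin analogue of the upper bound of Pozza and Zanella (Theorem 3). We then show that the gain over MALA with the best fixed step size can nevertheless be linear in $K$ (Theorem 4). The proofs are in the Appendix.

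## 2 Kernels based on multiple Langevin proposals

We use the framework of Pozza & Zanella (2024). At state $x$, the algorithm draws $y_{1:K}=(y_1,\dots,y_K)$ from a joint law $Q(x,\cdot)$. It moves to $y_i$ with probability $s_i(x,y_{1:K})$ and otherwise stays at $x$. The $s_i$ are arbitrary measurable non-negative functions whose sum is at most one. We write $P^{(K)}$ for the resulting kernel.

**Assumption 1.** The target has density $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $mI_d\preceq\nabla^2U\preceq LI_d$ with $m>0$.

**Assumption 2.** The kernel $P^{(K)}$ is $\pi$-reversible and, for some $h>0$, each of the $K$ marginals of $Q(x,\cdot)$ equals
$$Q_h(x,\cdot)=N\big(x-h\nabla U(x),\,2hI_d\big).$$

The candidates may be dependent. We write $q_h$ for the density of $Q_h$ and $P_h^{\rm MALA}$ for the Metropolis–Hastings kernel with proposal $Q_h$. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa=L/m$. We do not track this dependence.

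The *flow* of $P^{(K)}$ is the measure $F(dx,dy)=\mathbf 1(x\ne y)\,\pi(dx)P^{(K)}(x,dy)$. As in the proof of Theorem 1 of Pozza & Zanella (2024), reversibility and $s_i\le1$ imply that
$$F\text{ is symmetric},\qquad F\le K\,\pi\otimes Q_h. \tag{1}$$

**Example 1 (Multiple-try Metropolis).** Take independent candidates and a weight function $w>0$. The algorithm of Liu et al. (2000) selects $y_i$ with probability proportional to $w(y_i)$, and restores reversibility using $K-1$ auxiliary draws from $Q_h(y_i,\cdot)$. In the form given by Pozza & Zanella (2024, Example 1), its flow has density
$$f(x,y)=K\,E\min\left\{\frac{\pi(x)q_h(x,y)w(y)}{w(y)+S_x},\ \frac{\pi(y)q_h(y,x)w(x)}{w(x)+S_y}\right\}. \tag{2}$$
Here $S_x$ is the total weight of $K-1$ independent draws from $Q_h(x,\cdot)$, and $S_y$ is its independent analogue at $y$.

We measure efficiency by the ESJD and by the spectral gap,
$$J(P^{(K)})=\int|y-x|^2F(dx,dy),\qquad {\rm Gap}(P^{(K)})=\inf_{u\in L^2(\pi)}\frac{\int\{u(y)-u(x)\}^2F(dx,dy)}{2\,{\rm Var}_\pi(u)} .$$
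They satisfy
$${\rm Gap}(P^{(K)})\le\min\Big\{2\operatorname*{ess\,inf}_xP^{(K)}(x,\mathbb R^d\setminus\{x\}),\ \frac{L\,J(P^{(K)})}{2d}\Big\}. \tag{3}$$
The first bound is Lemma 1 of Pozza & Zanella (2024). The second follows by testing the $d$ coordinate functions, each of which has variance at least $1/L$.

## 3 Two-sided bounds on the expected squared jump distance

### 3.1 The cost of making the Langevin proposal reversible

By (1), a normalised flow is a symmetric probability measure with bounded density relative to $\pi\otimes Q_h$. This leads us to consider
$$\mathcal I(h)=\inf\big\{{\rm KL}(\gamma\mid\pi\otimes Q_h):\ \gamma\text{ a symmetric probability measure on }\mathbb R^d\times\mathbb R^d\big\}.$$
Let $(T_t)$ be the semigroup of the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$, acting coordinatewise on vector fields. Define
$$D(h)=\|\nabla U-T_h\nabla U\|_{L^2(\pi)},\qquad\Lambda(h)=hD(h)^2 .$$
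The function $\Lambda$ is continuous, and Section A.1 shows that
$$a\Lambda(h)\le\Lambda(ah)\le a^3\Lambda(h)\quad(a\ge1),\qquad d(Lh)^3\lesssim\Lambda(h)\le d(Lh)^2\quad(h\le1/L). \tag{4}$$

**Theorem 1.** *Under Assumption 1:*

*(i) $\mathcal I(h)\gtrsim\Lambda(h\wedge L^{-1})$ for every $h>0$;*

*(ii) for every $h\le1/L$ there is a symmetric $\gamma$, with both marginals equal to $\pi$, such that ${\rm KL}(\gamma\mid\pi\otimes Q_h)\lesssim\Lambda(h)$.*

*In particular, $\mathcal I(h)\asymp\Lambda(h)$ for $h\le1/L$.*

The idea behind (i) is a classical fact: if both conditional laws of a pair are Gaussian with constant covariance, then the conditional means are affine (Arnold et al., 1999). Lemma 3 proves a quantitative, high-dimensional version of it. Applied locally, it shows that a small value of $\mathcal I(h)$ forces $\nabla U$ to be nearly affine at scale $\sqrt h$, and $D(h)$ measures the error. For (ii), we construct an exactly reversible two-stage kernel that imitates $Q_h$.

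**Corollary 1.** *Under Assumption 1, the stationary acceptance rate $\alpha(h)$ of MALA satisfies, for all $h\le1/L$,*
$$\tfrac12e^{-C\Lambda(h)}\le\alpha(h)\le e^{-c\Lambda(h)},\qquad 1-\alpha(h)\le C\Lambda(h)^{1/2}.$$

**Remark 1 (Related results).** Roberts & Rosenthal (1998) found the limiting acceptance rate for smooth product targets, and Vogrinc & Kendall (2021) found other scaling exponents for certain rough products. Chewi et al. (2021), Wu et al. (2022) and Chen & Gatmiry (2023) analyse step sizes near $d^{-1/2}$, which is the worst case under Assumption 1. The exponents $1/3$ and $1/2$ correspond to the two ends of (4). To our knowledge, a two-sided estimate for each target, without product structure or higher derivatives, is new even for one proposal.

### 3.2 The optimal jump distance with $K$ proposals

Let $J_K$ be the supremum of $J(P^{(K)})$ over all step sizes, joint proposals and selection rules satisfying Assumption 2. By (1), $J_1=\sup_hJ(P_h^{\rm MALA})$. Put
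$$\ell_K=1+\log K,\qquad h_K=\max\{h\in(0,1/L]:\Lambda(h)\le\ell_K\}.$$

**Theorem 2.** *Under Assumption 1, $J_K\asymp d\,h_K$ for all $d,K\ge1$. The lower bound is achieved with independent candidates.*

**Corollary 2.** *Under Assumption 1, for all $d,K\ge1$,*
$$\min(\ell_K,d)^{1/3}\lesssim\frac{J_K}{J_1}\lesssim\ell_K. \tag{5}$$

The upper bound compares optimally tuned algorithms on the same target, and it contains no factor depending on $d$. The lower bound describes what the MP-MCMC framework permits. The selection rule that achieves it involves integrals of the target, and we do not claim that it is practical.

**Remark 2 (Related results).** Bédard et al. (2012), Gagnon et al. (2023) and Caprio et al. (2025) analyse particular multiple-try rules, and Glatt-Holtz et al. (2026) study the limit of infinitely many proposals. Theorem 2 is non-asymptotic and optimises over all rules. Its upper bound also covers multiple-try schemes with a different step size for each candidate; see Section A.4.

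### 3.3 Targets attaining the two extremes

**Example 2 (Gaussian target).** Let $U(x)=|x|^2/2$. Then $T_h\nabla U=e^{-h}\nabla U$ and $\Lambda(h)=dh(1-e^{-h})^2$. Hence $J_K/J_1\asymp\min(\ell_K,d)^{1/3}$.

**Example 3 (Oscillating gradient).** Following the cosine construction of Chewi et al. (2021), let
$$U(x)=\frac{|x|^2}2+\frac{\delta^2}2\sum_{i=1}^d\cos(x_i/\delta),\qquad\delta=d^{-1/4},$$
so that $\kappa=3$. Section A.5 shows that $J_K/J_1\asymp\ell_K$ whenever $\ell_K\le d^{1/4}$.

Neither side of (5) can therefore be improved. The growth $\ell_K^{1/2}$ seen by Pozza and Zanella lies inside the admissible range, but it is not a general law.

## 4 The spectral gap and an example with linear speed-up

The next result is a Langevin counterpart of Theorem 3 of Pozza & Zanella (2024).

**Theorem 3.** *Under Assumptions 1 and 2,*
$${\rm Gap}(P^{(K)})\lesssim\min\left\{Lh_K,\ \sqrt{\frac{\log(2Kd)}d}\right\}.$$

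One might hope to match this with a lower bound for optimally tuned MALA, as in the random walk case. This is impossible, however close $\kappa$ is to one.

**Theorem 4.** *Fix $\kappa>1$. For every sufficiently large $d$, there are a target satisfying Assumption 1 with $L/m=\kappa$, a step size and a weight function such that the kernel $P^{(K)}$ of Example 1 satisfies*
$${\rm Gap}(P^{(K)})\gtrsim K\,\frac{\log d}d\quad\text{for all }1\le K\le\frac{\sqrt d}{\log d},\qquad\text{while}\qquad\sup_{h>0}{\rm Gap}(P_h^{\rm MALA})\lesssim\frac{\log d}d .$$

Thus the general factor $K$ of Pozza and Zanella is attained, up to a constant, on a well-conditioned log-concave target and against the best fixed step size. The target is a Gaussian with a shallow well at its mode. Small steps leave the well but explore slowly, while large steps from the mode are rarely accepted. With $K$ candidates, the rate at which large steps escape is multiplied by order $K$. The well has very little mass, which is why the gap detects this effect and the ESJD does not.

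**Remark 3 (Related results).** Chang et al. (2022) obtained linear gains on finite spaces. Lee et al. (2021a) used sets of small mass to show that, for each step size, MALA has gap $O(d^{-1}\log d)$ on some target. Theorem 4 uses one target for all step sizes and adds the multiproposal lower bound. Qin (2026) shows that a uniformly randomised step size gives MALA a gap of order at least $d^{-1/2}$, up to logarithmic factors, at fixed $\kappa$. By Theorem 3, schemes satisfying Assumption 2 gain at most a poly-logarithmic factor in $Kd$ over that randomised algorithm.

## References

Arnold, B. C., Castillo, E. & Sarabia, J. M. (1999). *Conditional Specification of Statistical Models*. Springer.

Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Bédard, M., Douc, R. & Moulines, E. (2012). Scaling analysis of multiple-try MCMC methods. *Stoch. Proc. Appl.* 122, 758–786.

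Caprio, R., Power, S. & Wang, A. Q. (2025). Analysis of Multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

Chang, H., Lee, C., Luo, Z. T., Sang, H. & Zhou, Q. (2022). Rapidly mixing multiple-try Metropolis algorithms for model selection problems. *NeurIPS* 35.

Chen, Y. & Gatmiry, K. (2023). A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095.

Chewi, S., Lu, C., Ahn, K., Cheng, X., Le Gouic, T. & Rigollet, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*.

Gagnon, P., Maire, F. & Zanella, G. (2023). Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.* 24.

Glatt-Holtz, N. E., Holbrook, A. J., Krometis, J. A. & Mondaini, C. F. (2026). Mad Props: parallelism in Markov chain Monte Carlo through the lens of the infinite proposal limit. arXiv:2605.21899.

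Lee, Y. T., Shen, R. & Tian, K. (2021a). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

Lee, Y. T., Shen, R. & Tian, K. (2021b). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Liu, J. S., Liang, F. & Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *J. Am. Statist. Assoc.* 95, 121–134.

Pozza, F. & Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.

Roberts, G. O. & Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Statist. Soc. B* 60.

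Titsias, M. K. & Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *J. R. Statist. Soc. B* 80.

Vogrinc, J. & Kendall, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Prob.* 31.

Wu, K., Schmidler, S. & Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *J. Mach. Learn. Res.* 23.

## Appendix A. Proofs and auxiliary results

### A.1 Notation and standard inequalities

Except in the explicit examples, we translate and rescale so that the mode is $0$ and $L=1$. Write $G=\nabla U$ and $H=\nabla^2U$. For a random vector $V$, let $\|V\|=(E|V|^2)^{1/2}$. The symbols $\eta,\eta',\eta_i$ denote standard Gaussian vectors, and $\varphi$ denotes their law or density. For $X\sim\pi$, integration by parts gives
$$EG(X)=0,\qquad E\,X\cdot G(X)=d,\qquad md\le\|G(X)\|^2\le d,\qquad\|X\|^2\le d/m. \tag{A.1}$$

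Let $\mathcal W$ be the quadratic Wasserstein distance. We use the Poincaré inequalities for $\pi$ and $\varphi$, with constants $1/m$ and $1$. We also use the following transport and logarithmic Sobolev inequalities (Bakry et al., 2014, Chapters 5 and 9). If $N$ is Gaussian with covariance at most $sI_d$, then
$$\mathcal W(\nu,\pi)^2\le\frac2m{\rm KL}(\nu\mid\pi),\qquad\mathcal W(\nu,N)^2\le2s\,{\rm KL}(\nu\mid N)\le s^2\int\Big|\nabla\log\frac{d\nu}{dN}\Big|^2d\nu. \tag{A.2}$$
Optimal couplings of conditional laws are always chosen measurably.

The stationary Langevin diffusion satisfies
$$\|X_t-X_0-\sqrt2W_t\|\le t\sqrt d. \tag{A.3}$$
Let $\rho$ be the sum of the spectral measures of the coordinates of $G$ for the operator $-\Delta+G\cdot\nabla$. By (A.1) and the Poincaré inequality, $\rho$ is supported on $[m,\infty)$ and its mass lies in $[md,d]$. Moreover,
$$D(t)^2=\int(1-e^{-tu})^2\rho(du),\qquad E\|\nabla T_tG(X)\|_F^2=\int ue^{-2tu}\rho(du). \tag{A.4}$$
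Thus $D(t)$ is non-decreasing, $D(t)/t$ is non-increasing, and
$$t\sqrt d\lesssim D(t)\qquad(t\le1). \tag{A.5}$$
Also $D(t)^2\le t\int u\,\rho(du)=tE\|H(X)\|_F^2\le td$. These facts prove (4).

### A.2 Auxiliary lemmas

The first lemma relates $D$ to the error of local affine approximations of $G$. Define
$$v_t(x)=\inf_{g\in\mathbb R^d,\ B\in\mathbb R^{d\times d}}\|G(x+\sqrt t\eta)-g-B\eta\|.$$
Since $G$ is 1-Lipschitz, so is $v_t$.

**Lemma 1.** *Let $0<s\le1$, let $X\sim\pi$ be independent of $\eta$, and put $M=T_sH$, so that $0\preceq M\preceq I_d$. Then*

*(a) $D(s)\le\|v_{2s}(X)\|+Cs\sqrt d$;*

*(b) $\|G(X+\sqrt t\eta)-G(X)-\sqrt tM(X)\eta\|\lesssim D(s)$ for all $t\in[0,2s]$.*

*Proof.* Let $\Phi_{r,s}$ solve $\partial_s\Phi_{r,s}=-H(X_s)\Phi_{r,s}$ with $\Phi_{r,r}=I_d$. Then $\|\Phi_{r,s}\|_{\rm op}\le1$ and $\|\Phi_{r,s}-I_d\|_{\rm op}\le s$. Differentiating $X_s$ in its initial condition gives
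$$\nabla T_sG(X_0)=E\{H(X_s)\Phi_{0,s}\mid X_0\}.$$
Differentiating along linear shifts of $W$, and using the Cameron–Martin formula, gives
$$N:=\frac{E\{G(X_s)W_s^\top\mid X_0\}}{\sqrt2\,s}=\frac1s\int_0^sE\{H(X_s)\Phi_{r,s}\mid X_0\}\,dr .$$
Both matrices have operator norm at most one and lie within $s$ of $M(X_0)$ in that norm. Their squared Frobenius norms therefore differ by at most $4sd$.

Given $X_0$, the residual of $G(X_s)$ after projection on affine functions of $W_s$ is
$$R=G(X_s)-T_sG(X_0)-\sqrt2NW_s .$$
By (A.4),
$$\|R\|^2=\|G(X)\|^2-\|T_sG(X)\|^2-2sE\|N\|_F^2=\int\{1-e^{-2su}(1+2su)\}\rho(du)+O(s^2d).$$
For $z\ge0$,
$$1-e^{-2z}(1+2z)-(1-e^{-z})^2=2e^{-2z}(e^z-1-z)\in\big[0,(1-e^{-z})^2\big].$$
With (A.5), this gives $D(s)-Cs\sqrt d\le\|R\|\lesssim D(s)$. By (A.3), $\|R\|\le\|v_{2s}(X)\|+s\sqrt d$, which proves (a).

For (b), replace $N$ by $M(X_0)$ in $R$, at a cost $O(s\sqrt d)$, and take the conditional expectation given the path up to time $t/2$. We obtain
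$$\|T_{s-t/2}G(X_{t/2})-T_sG(X_0)-\sqrt2M(X_0)W_{t/2}\|\lesssim D(s).$$
By stationarity, removing the two semigroup operators costs at most $2D(s)$. Now apply (A.3) and (A.5). ∎

The next lemma is an approximate integration by parts formula. It follows from the Gaussian change of variables formula, the finite-dimensional case of Ramer (1974).

**Lemma 2.** *Let $\xi$ be a square integrable random vector, and let $w:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\|\nabla w\|_{\rm op}\le\beta\le1/2$. Then*
$$\big|E\{\xi\cdot w(\xi)-{\rm div}\,w(\xi)\}\big|\le{\rm KL}({\rm law}(\xi)\mid\varphi)+\tfrac12\|w(\xi)\|^2+\beta^2d .$$

*Proof.* The map $x\mapsto x-w(x)$ is a diffeomorphism, so $p(x)=\varphi(x-w(x))\det(I_d-\nabla w(x))$ is a probability density. Since ${\rm KL}({\rm law}(\xi)\mid p)\ge0$,
$${\rm KL}({\rm law}(\xi)\mid\varphi)\ge E\{\xi\cdot w-|w|^2/2+\log\det(I_d-\nabla w)\}.$$
Furthermore, $\log\det(I_d-\nabla w)=-\sum_{k\ge1}{\rm tr}\{(\nabla w)^k\}/k\ge-{\rm div}\,w-\beta^2d$. Apply these inequalities to $w$ and to $-w$. ∎

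The following stability result is the main step.

**Lemma 3.** *Let $a:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\|\nabla a\|_{\rm op}\le\lambda\le1/4$ and $Ea(\eta)=0$. Let $(X,Y)$ be exchangeable and square integrable, and put*
$$\ell=E\,{\rm KL}\big({\rm law}(Y\mid X)\mid N(a(X),I_d)\big).$$
*Then $\inf_B\|a(\eta)-B\eta\|^2\le C(\ell+\lambda^3d)$ for a universal constant $C$.*

*Proof.* Assume $\ell<\infty$ and put $\varepsilon=\ell+\lambda^3d$. We repeatedly use $\lambda^2\sqrt{\ell d}\le\varepsilon$. Let
$$B=E\{a(\eta)\eta^\top\}=E\nabla a(\eta),\qquad e(x)=a(x)-Bx,\qquad A=\|e(\eta)\|^2 .$$
Then $\|\nabla e\|_{\rm op}\le2\lambda$, $Ee(\eta)=0$ and $E\{e(\eta)\eta^\top\}=0$. We must show that $A\lesssim\varepsilon$.

*Step 1: comparison with independent Gaussians.* Let $X_{-1},X_0,X_1,X_2$ be the stationary Markov chain whose consecutive pairs are distributed as $(X,Y)$. Put $\xi_i=X_i-a(X_{i-1})$. By (A.2), conditional optimal couplings give standard Gaussian vectors $\eta_0,\eta_1,\eta_2$ such that $\|\xi_i-\eta_i\|\le\sqrt{2\ell}$ and $\eta_i$ is independent of $(X_j,\eta_j)_{j<i}$.

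The Poincaré inequality gives $\|e(\eta)\|\le\|a(\eta)\|\le\lambda\sqrt d$. Therefore
$$\|X_i-\eta_i\|\le\sqrt{2\ell}+\|a(X)\|,\qquad\|a(X)\|\le\lambda\sqrt d+\lambda\|X_i-\eta_i\|,$$
and hence
$$\|X_i-\eta_i\|\lesssim\sqrt\ell+\lambda\sqrt d,\qquad\|a(X)\|+\|e(X)\|\lesssim\lambda(\sqrt d+\sqrt\ell). \tag{A.6}$$
Replacing $X_0,X_2$ by $\eta_0,\eta_2$ in the two expressions below changes them by at most $C\lambda^2(\sqrt\ell+\lambda\sqrt d)(\sqrt d+\sqrt\ell)\lesssim\varepsilon$. Since $\eta_0$ and $\eta_2$ are independent,
$$E[\{a(X_2)-a(X_0)\}\cdot e(X_2)]=A+O(\varepsilon),\qquad\|e(X_2)\|^2=A+O(\varepsilon). \tag{A.7}$$

*Step 2: the two directions of time.* Write $a(X_2)-a(X_0)=\xi_1-\xi'$, where $\xi'=X_1-a(X_2)$. By exchangeability, $E\,{\rm KL}({\rm law}(\xi'\mid X_2)\mid\varphi)=\ell$. Conditionally on $X_2$, apply Lemma 2 with the constant field $e(X_2)/2$. This gives
$$-E\{\xi'\cdot e(X_2)\}\le2\ell+\tfrac14\|e(X_2)\|^2 .$$

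By the chain rule, $E\,{\rm KL}({\rm law}(\xi_1,\xi_2\mid X_0)\mid\varphi\otimes\varphi)=2\ell$. Applying the chain rule in the opposite order gives $E\,{\rm KL}({\rm law}(\xi_1\mid X_0,\xi_2)\mid\varphi)\le2\ell$. Conditionally on $(X_0,\xi_2)$, apply Lemma 2 with
$$w(u)=\tfrac12e\big(a(a(X_0)+u)+\xi_2\big).$$
Here $w(\xi_1)=e(X_2)/2$ and $\beta=\lambda^2$. Writing $\Theta=E\,{\rm tr}\{\nabla e(X_2)\nabla a(X_1)\}$, we obtain
$$E\{\xi_1\cdot e(X_2)\}\le\Theta+4\ell+\tfrac14\|e(X_2)\|^2+2\lambda^4d .$$
Adding the two inequalities and using (A.7) yields $A\le2\Theta+O(\varepsilon)$.

*Step 3: the trace term.* Condition on $X_1$ and let $\tilde w(u)=\nabla a(X_1)\,e(a(X_1)+u)$. This field is $2\lambda^2$-Lipschitz, and $E\,{\rm div}\,\tilde w(\xi_2)=\Theta$. By (A.6), $\|\tilde w(\xi_2)\|\lesssim\lambda^2(\sqrt d+\sqrt\ell)$. Lemma 2 therefore gives $\Theta\le E\{\xi_2\cdot\tilde w(\xi_2)\}+O(\varepsilon)$. Moreover,
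$$\big|E\{\xi_2\cdot\tilde w(\xi_2)-\eta_2\cdot\tilde w(\eta_2)\}\big|\le\sqrt{2\ell}\,\big(\|\tilde w(\xi_2)\|+2\lambda^2\sqrt d\big)\lesssim\varepsilon .$$
Since $\eta_2$ is independent of $X_1$, we have $E\{\eta_2\cdot\tilde w(\eta_2)\}=E\,{\rm tr}\{\nabla a(X_1)\Gamma(a(X_1))\}$, where
$$\Gamma(z)=E\{e(z+\eta)\eta^\top\}=E[\{e(z+\eta)-e(\eta)\}\eta^\top].$$
Bessel's inequality gives $\|\Gamma(z)\|_F\le2\lambda|z|$. Thus, by (A.6),
$$E\{\eta_2\cdot\tilde w(\eta_2)\}\le2\lambda^2\sqrt d\,\|a(X)\|\lesssim\varepsilon .$$
Hence $\Theta\le C\varepsilon$, and the lemma follows. ∎

**Lemma 4.** *Let $(X,Y)$ have a symmetric law $\gamma$ with ${\rm KL}(\gamma\mid\pi\otimes Q_h)\le\ell<\infty$. Define $\xi$ by $Y=X-hG(X)+\sqrt{2h}\,\xi$. There exist $X^\circ\sim\pi$ and a standard Gaussian $\eta$ independent of $(X,X^\circ)$ such that*
$$\|X-X^\circ\|+\|\xi-\eta\|\lesssim\sqrt\ell .$$
*Moreover,*
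$$\|Y-X\|^2\lesssim(h\wedge1)(d+\ell),\qquad(h\wedge1)^3d\lesssim\ell. \tag{A.8}$$

*Proof.* The chain rule and (A.2) provide $X^\circ$ and $\eta$, where we take $X^\circ$ and $(Y,\eta)$ conditionally independent given $X$. By (A.1), each of $\|X\|$, $\|G(X)\|$ and $\|\xi\|$ is $O(\sqrt d+\sqrt\ell)$. The first bound in (A.8) follows from the definition of $\xi$ if $h\le1$, and from $\|Y-X\|\le2\|X\|$ otherwise.

For the second bound, we may assume that $\ell\le c_0d$ with $c_0$ small, so that $\|G(X)\|^2\gtrsim d$. Expanding $E|Y|^2=E|X|^2$ gives
$$h^2\|G(X)\|^2=2hE\{X\cdot G(X)-|\xi|^2\}-2\sqrt{2h}\,E[\xi\cdot\{X-hG(X)\}].$$
By the coupling and (A.1), both $E\,X\cdot G(X)$ and $E|\xi|^2$ equal $d+O(\sqrt{\ell d})$. In the last expectation, $\xi$ can be replaced by $\xi-\eta$. Therefore
$$h^2d\lesssim(h^{1/2}+h+h^{3/2})\sqrt{\ell d},$$
which proves the claim. ∎

### A.3 Proof of Theorem 1 and Corollary 1

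Let $\bar G(x)=EG(x+\sqrt h\eta)$. This field is 1-Lipschitz.

*Proof of (i).* Take $(X,Y)$ and $\ell$ as in Lemma 4. If $h\ge1/2$, then $\Lambda(h\wedge1)\le d\lesssim\ell$ by (A.8). Assume from now on that $h<1/2$.

Introduce $Z=(X+Y)/2+\sqrt{h/2}\,\eta'$, with $\eta'$ independent of everything else. Given $Z$, the pair $(X,Y)$ is still exchangeable. If $Y$ had conditional law $Q_h(X,\cdot)$, then completing the square shows that its law given $(X,Z)$ would be $N(Z-hG(X)/2,hI_d)$. The chain rule therefore gives $E\,\ell(Z)\le\ell$, where
$$\ell(z)=E\Big[{\rm KL}\big({\rm law}(Y\mid X,Z)\mid N(Z-hG(X)/2,hI_d)\big)\ \Big|\ Z=z\Big].$$

Let $\zeta=\zeta(z)$ be the unique fixed point of the contraction $\zeta\mapsto z-h\bar G(\zeta)/2$. Given $Z=z$, change variables to $(X-\zeta)/\sqrt h$ and $(Y-\zeta)/\sqrt h$. The reference law in $\ell(z)$ becomes $N(a(\cdot),I_d)$, where
$$a(u)=\tfrac12\sqrt h\,\{\bar G(\zeta)-G(\zeta+\sqrt hu)\}.$$
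This field has Gaussian mean zero and is $h/2$-Lipschitz. Lemma 3 gives $hv_h(\zeta(z))^2\lesssim\ell(z)+h^3d$. Averaging over $z$,
$$h\|v_h(\zeta(Z))\|^2\lesssim\ell+h^3d. \tag{A.9}$$

It remains to compare the law of $\zeta(Z)$ with $\pi$. By Lemma 4,
$$\big\|Z-X^\circ-\sqrt{h/2}\,(\eta+\eta')\big\|\lesssim\sqrt\ell+h\sqrt d .$$
By (A.3), $\mathcal W(\pi*N(0,hI_d),\pi)\le h\sqrt d/2$. The fixed point equation gives $|\zeta(z)-z|\le h\{|G(z)|+\sqrt{hd}\}$, and $\|G(Z)\|\lesssim\sqrt d+\sqrt\ell$. Together these estimates imply
$$\mathcal W({\rm law}(\zeta(Z)),\pi)\lesssim\sqrt\ell+h\sqrt d .$$
Since $v_h$ is 1-Lipschitz, (A.9) also holds with $X^\circ$ in place of $\zeta(Z)$. By Lemma 1(a) and (A.8),
$$\Lambda(h)\le4hD(h/2)^2\lesssim\ell+h^3d\lesssim\ell .\qquad∎$$

*Proof of (ii).* Fix a sufficiently small constant $h_0$. If $h_0\le h\le1$, take $\gamma=\pi\otimes\pi$. Then (A.1) and (A.2) give ${\rm KL}(\gamma\mid\pi\otimes Q_h)\lesssim d\lesssim\Lambda(h)$.

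For $h<h_0$, we tilt the Gaussian augmentation used by Titsias & Papaspiliopoulos (2018) and Lee et al. (2021b). Define the transition density
$$k(x,z)=(2\pi h)^{-d/2}\exp\Big\{-\frac{|z-x|^2}{2h}-\frac32U(z)+V(x)\Big\},$$
where $V$ is fixed by normalisation. The coefficient $3/2$ will make the covariances match in Step 3. Draw $X\sim\pi$ and $Z\sim k(X,\cdot)$, and let $Y$ be a conditionally independent copy of $X$ given $Z$. The law $\gamma$ of $(X,Y)$ is symmetric, has marginals $\pi$ and has a positive density. Given $(X,Z)$, the density of $Y$ is proportional to
$$\exp\{-|y-Z|^2/(2h)-U(y)+V(y)\}.$$
Substituting $z=x+u$ in the normalising integral shows that $\nabla V(x)=\frac32E\{G(Z)\mid X=x\}$.

*Step 1: nearly Gaussian increments.* Let $r(x)=\mathcal W(k(x,\cdot),N(x,hI_d))$. By (A.2),
$$r(x)\le\tfrac32h\{|G(x)|+\sqrt{hd}+r(x)\}.$$
Hence $\|r(X)\|\lesssim h\sqrt d$, and $\|\nabla V(X)-\frac32\bar G(X)\|\lesssim h\sqrt d$. In particular, $\|\nabla V(Y)-G(Y)\|\lesssim\sqrt d$. We can therefore apply (A.2) to the second stage as well. This gives $\eta_1,\eta_2$, independent of each other and of $X$, with
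$$\|Z-X-\sqrt h\eta_1\|+\|Y-X-\sqrt h(\eta_1+\eta_2)\|\lesssim h\sqrt d. \tag{A.10}$$

*Step 2: linearisation.* Take $s=3h/2$ in Lemma 1, and set $A_x(u)=G(x)+M(x)(u-x)$. Apply Lemma 1(b) with $t=h$, $2h$ and $3h$, averaging in the last case over a Gaussian component of variance $h$. With (A.5) and (A.10), this gives
$$\|G(Z)-A_X(Z)\|+\|G(Y)-A_X(Y)\|+\|\bar G(Y)-A_X(Y)\|\lesssim D(h).$$
Consequently, $\|\nabla V(Y)-G(Y)-A_X(Y)/2\|\lesssim D(h)$.

Given $X=x$, define a Gaussian chain by
$$\hat Z-x\sim N\big(-\tfrac32\Sigma_1G(x),\Sigma_1\big),\qquad\hat Y-x\mid\hat Z\sim N\big(\Sigma_2\{(\hat Z-x)/h+G(x)/2\},\Sigma_2\big),$$
where $\Sigma_1=h\{I_d+\frac32hM(x)\}^{-1}$ and $\Sigma_2=h\{I_d-\frac12hM(x)\}^{-1}$. The gradients of its two conditional log-densities are those of $(Z,Y)$, with $G$ replaced by $A_x$ in the first stage and $\nabla V-G$ replaced by $A_x/2$ in the second.

Let $\hat Q(x,\cdot)$ be the law of $\hat Y$. Since $\Sigma_1,\Sigma_2\preceq2hI_d$, the data processing inequality, the chain rule and (A.2) yield
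$${\rm KL}(\gamma\mid\pi\otimes\hat Q)\lesssim h\|G(Z)-A_X(Z)\|^2+h\|\nabla V(Y)-G(Y)-A_X(Y)/2\|^2\lesssim\Lambda(h).$$

*Step 3: comparison with $Q_h$.* The Gaussian law $\hat Q(x,\cdot)$ has mean $x-hG(x)+O(h^2|G(x)|)$. Along an eigenvector of $hM(x)$ with eigenvalue $u\in[0,h]$, its variance is
$$h\left\{\frac1{(1-u/2)^2(1+3u/2)}+\frac1{1-u/2}\right\}=2h\{1+O(h^2)\}.$$
In one dimension, the density $p$ of $N(\mu,1+\delta)$ satisfies $\int p^2/\varphi=(1-\delta^2)^{-1/2}e^{\mu^2/(1-\delta)}$ for $|\delta|<1$. Therefore
$$\log\int\frac{d\hat Q(x,\cdot)}{dQ_h(x,\cdot)}\,d\hat Q(x,\cdot)\lesssim h^3|G(x)|^2+h^4d .$$
The variational formula for relative entropy gives, for any $\nu$,
$${\rm KL}(\nu\mid Q_h)\le2\,{\rm KL}(\nu\mid\hat Q)+\log\int\frac{d\hat Q}{dQ_h}\,d\hat Q .$$
Applying this conditionally on $X$, we conclude that ${\rm KL}(\gamma\mid\pi\otimes Q_h)\lesssim\Lambda(h)+h^3d\lesssim\Lambda(h)$. ∎

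*Proof of Corollary 1.* Let $\mu=\pi\otimes Q_h$ and let $\mu^\top$ be its transpose, so that $\alpha(h)=\int\min(\mu,\mu^\top)$. Taking $\gamma=\min(\mu,\mu^\top)/\alpha(h)$ shows that $\mathcal I(h)\le-\log\alpha(h)$, which gives the upper bound.

For the measure in Theorem 1(ii), put $k={\rm KL}(\gamma\mid\mu)={\rm KL}(\gamma\mid\mu^\top)$. Pinsker's inequality gives $1-\alpha(h)\le\sqrt{2k}$. The Jensen and Cauchy–Schwarz inequalities give $e^{-2k}\le(\int\sqrt{\mu\mu^\top})^2\le2\alpha(h)$. ∎

### A.4 Proof of Theorem 2

*Upper bound.* If $\ell_K>d$, then $h_K=1$ by (4), and $J_K\le4d/m$ by (A.1). Suppose that $\ell_K\le d$, and consider a flow $F$ of mass $p>0$. Put $t=1+\log(1/p)$. By (1), the measure $\gamma=F/p$ is symmetric and
$${\rm KL}(\gamma\mid\pi\otimes Q_h)\le\log(K/p)\le t\ell_K .$$
If $h\wedge1>h_K$, then $\Lambda(h_K)=\ell_K$. In that case, (4) and Theorem 1(i) give
$$\frac{h\wedge1}{h_K}\,\ell_K\le\Lambda(h\wedge1)\lesssim t\ell_K .$$
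Thus $h\wedge1\lesssim th_K$ in every case. By (A.8),
$$J(P^{(K)})\lesssim p\,t^2dh_K\lesssim dh_K,$$
because $p\{1+\log(1/p)\}^2$ is bounded on $(0,1]$.

The same proof works if $F=\sum_{i=1}^KF_i$, with each $F_i$ symmetric and $F_i\le\pi\otimes Q_{h^{(i)}}$. This covers Multiple-try Metropolis with unequal step sizes. Indeed, if $F_i$ has mass $p_i$, use $t_i=1+\log^+\{1/(Kp_i)\}$ and note that $\sum_ip_it_i^2\le\sum_i(p_i+C/K)\lesssim1$.

*Lower bound.* Let $h=c_1h_K$ with $c_1$ small. Take the measure $\gamma$ constructed in the proof of Theorem 1(ii), and let $r=d\gamma/d(\pi\otimes Q_h)$. By (4),
$$\int(\log r-1+1/r)\,d\gamma={\rm KL}(\gamma\mid\pi\otimes Q_h)\le Cc_1\ell_K .$$
The integrand is non-negative, and it is at least $\ell_K/e$ where $\log r\ge\ell_K$. For small $c_1$, the symmetric set
$$\mathcal G=\{(x,y):r(x,y)\le eK,\ r(y,x)\le eK\}$$
therefore has $\gamma(\mathcal G)\ge3/4$.

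Draw $K$ independent candidates from $Q_h(x,\cdot)$. Mark each $y_i$ independently with probability $r(x,y_i)\mathbf 1_{\mathcal G}(x,y_i)/(eK)$. Since $\gamma$ has first marginal $\pi$, the overall probability $\beta(x)$ of marking a given candidate is at most $1/(eK)$. Hence $\{1-\beta(x)\}^{K-1}\ge1/2$.

If exactly one candidate is marked, move to it with probability $\frac12\{1-\beta(x)\}^{1-K}$. In all other cases, stay at $x$. The resulting flow is $\mathbf 1_{\mathcal G}\gamma/(2e)$. It is symmetric, so Assumption 2 holds.

Bounding a Gaussian density by its maximum gives, for every $z\in\mathbb R^d$,
$$\Pr(|z+\sqrt s\eta|\le R)\le\{eR^2/(sd)\}^{d/2}. \tag{A.11}$$
In particular, $\Pr(|\eta|>\sqrt d/10)\ge5/6$. By (A.10) and Markov's inequality, $\gamma(|y-x|\ge\sqrt{hd}/20)\ge1/2$ when $c_1$ is small. The intersection of this event with $\mathcal G$ has probability at least $1/4$. Thus $J(P^{(K)})\gtrsim dh_K$. ∎

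### A.5 Proof of Corollary 2 and details of Example 3

By (4), $\Lambda(h_K/\ell_K)\le1$ and $\Lambda(\ell_K^{1/3}h_1)\le\ell_K$. Therefore
$$\min(1,\ell_K^{1/3}h_1)\le h_K\le\ell_Kh_1 .$$
Also $h_1\lesssim d^{-1/3}$ by (4). Corollary 2 now follows from Theorem 2.

In Example 3, (A.3) and (A.5) show that, for $h\le1/L$,
$$D(h)\asymp\|G-G*N(0,2hI_d)\|_{L^2(\pi)}+h\sqrt d .$$
The $i$th coordinate of the field inside the norm is $-\frac\delta2(1-e^{-h/\delta^2})\sin(x_i/\delta)$. Each one-dimensional marginal density of $\pi$ is at least $e^{-1}$ times the standard normal density, so $E\sin^2(X_i/\delta)\asymp1$. Hence
$$\Lambda(h)\asymp h\sqrt d\,\min(1,h\sqrt d)^2+h^3d .$$
This gives $h_K\asymp\ell_K/\sqrt d$ whenever $\ell_K\le d^{1/4}$. ∎

### A.6 Proof of Theorem 3

The first bound follows from (3) and Theorem 2. For the second, put $\bar\ell=\log(2Kd)$. Since the gap is at most $2$, we may assume that $\bar\ell\le c_2d$ with $c_2$ small. We may also assume that ${\rm Gap}(P^{(K)})>1/d$.

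By (3), both marginals of $F$ dominate $\pi/(2d)$. Lemma 4 therefore applies to the normalised flow with $\ell=\bar\ell$. It gives $h\le1$ and $J(P^{(K)})\lesssim hd$, so ${\rm Gap}(P^{(K)})\lesssim h$. In addition, (1) gives
$$\pi\le2Kd\;\pi Q_h. \tag{A.12}$$

We test (A.12) with $\psi(y)=e^{-\lambda|y|^2/2}$, where $\lambda=m^2/4$. Put $\lambda'=\lambda/(1+2h\lambda)$ and $\theta=h\lambda'$. Then
$$Q_h\psi(x)=(1+2h\lambda)^{-d/2}\exp\{-\lambda'|x-hG(x)|^2/2\}.$$
Use $|G(x)|\ge m|x|$ and $U((1-\theta)x)\le U(x)-\theta x\cdot G(x)+\theta^2|x|^2/2$. These give
$$U(x)+\tfrac{\lambda'}2|x-hG(x)|^2\ge U((1-\theta)x)+\tfrac{\lambda'}2(1+3\lambda h^2)|x|^2\ge U((1-\theta)x)+\tfrac\lambda2|(1-\theta)x|^2,$$
where the last step uses $1-\theta=(1+h\lambda)/(1+2h\lambda)$. Changing variables,
$$\pi(Q_h\psi)\le\left\{\frac{1+2h\lambda}{(1+h\lambda)^2}\right\}^{d/2}\pi(\psi)\le e^{-ch^2d}\,\pi(\psi).$$
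By (A.12), $h^2d\lesssim\bar\ell$, which completes the proof. ∎

### A.7 Proof of Theorem 4

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
$$U(x)=\tfrac12|x|^2-b(x),\qquad b(x)=b_0\,\chi(|x|/R),\qquad e^{b_0}=\frac d{\log d},\qquad R^2=C_1\log d .$$
We have $\|\nabla^2b\|_{\rm op}\le C_\chi b_0/R^2$, with $C_\chi$ independent of $d$. Choose $C_1$ so that this is at most $(\kappa-1)/(\kappa+1)$. Assumption 1 then holds with $L/m=\kappa$.

Let $B=\{|x|<R\}$. By (A.11), for large $d$ we have $\pi=\varphi e^b/\mathcal Z$ with $1\le\mathcal Z\le2$.

*Upper bound for MALA.* If $h\le2eR^2/d$, then $J(P_h^{\rm MALA})\lesssim hd\lesssim\log d$, and (3) gives the claim.

If $h>2eR^2/d$, then $Q_h(0,B)\le2^{-d}$ by (A.11). For $y\notin B$,
$$\frac{\pi(y)q_h(y,0)}{\pi(0)q_h(0,y)}=\exp(-b_0-h|y|^2/4)\le\frac{\log d}d .$$
The acceptance probability at $0$ is thus at most $2^{-d}+d^{-1}\log d$. It is continuous in the starting point, so (3) again gives the claim.

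*Lower bound for Multiple-try Metropolis.* Take $h=1/(1+2\sqrt d)$ and $w=e^b$. Let $q^0(x,\cdot)$ be the density of $N((1-h)x,2hI_d)$, and define
$$f_0(x,y)=\min\{\varphi(x)q^0(x,y),\varphi(y)q^0(y,x)\},\qquad f_1(x,y)=\min\{\varphi(x)q_h(x,y),\varphi(y)q_h(y,x)\}.$$
These two functions agree on $B^c\times B^c$.

Theorem 2 of Caprio et al. (2025) concerns the Metropolis–Hastings kernel with target $\varphi$ and proposal $N\big(x/(1+\sigma^2/2),\ \sigma^2I_d/(1+\sigma^2/2)\big)$. It bounds the gap below by a universal multiple of $\sigma^2(2+\sigma^2)e^{-\sigma^4d/4}$. When $\sigma^2=d^{-1/2}$, that proposal is $q^0$. Hence
$${\rm Var}_\varphi(u)\lesssim\sqrt d\iint\{u(x)-u(y)\}^2f_0(x,y)\,dx\,dy. \tag{A.13}$$

Put $\tau=2^{-d}$. By (A.11), for large $d$ both $q_h(x,\cdot)$ and $q^0(x,\cdot)$ give $B$ mass at most $\tau$, uniformly in $x$. In (2), the event $S_x=S_y=K-1$ therefore has probability at least $1-2K\tau\ge1/2$. For every $x$ and every $y\notin B$, it follows that
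$$f(x,y)\ge\frac{Ke^{b(x)}}{4(e^{b(x)}+K-1)}\,f_1(x,y)\ge\frac18\min(K,e^{b(x)})\,f_1(x,y). \tag{A.14}$$

For $x\in B$ and $y\notin B$, we have $\varphi(y)q_h(y,x)=\varphi(x)q^0(x,y)e^{h(|x|^2-|y|^2)/4}$. Since $|\nabla b(x)|\le R$, Pinsker's inequality gives $\int|q_h(x,y)-q^0(x,y)|\,dy\le\sqrt hR$. By Jensen's inequality, for large $d$ and all $x\in B$,
$$\frac1{\varphi(x)}\int_{B^c}f_1(x,y)\,dy\ge e^{-h(R^2+2hd)/4}-\tau-\sqrt hR\ge\frac12. \tag{A.15}$$

Take $u\in L^2(\pi)=L^2(\varphi)$, centred so that $\varphi(u)=0$. Put
$$\mathcal V=\varphi(u^2),\qquad\mathcal E=\iint\{u(x)-u(y)\}^2f(x,y)\,dx\,dy .$$
Integrate the inequality $u(x)^2\le2\{u(x)-u(y)\}^2+2u(y)^2$ over $B\times B^c$, first against $f_1$ and then against $e^{b(x)}f_1$. Use (A.14), (A.15), the bound $\int_Bf_1(x,y)\,dx\le\tau\varphi(y)$, and $\min(K,e^b)\ge Ke^{b-b_0}$, which holds because $K\le e^{b_0}$. We obtain
$$\int_Bu^2\,d\varphi\lesssim\mathcal E+\tau\mathcal V,\qquad\int_Bu^2e^b\,d\varphi\lesssim\frac{e^{b_0}}K\,\mathcal E+e^{b_0}\tau\mathcal V. \tag{A.16}$$

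In the integral in (A.13), the region $B^c\times B^c$ contributes at most $8\mathcal E$, by (A.14). Its complement contributes at most $4\int_Bu^2d\varphi+4\tau\mathcal V$. Thus $\mathcal V\lesssim\sqrt d\,(\mathcal E+\tau\mathcal V)$, and so $\mathcal V\lesssim\sqrt d\,\mathcal E$ for large $d$. Finally, (A.16) and $K\le\sqrt d/\log d$ give
$${\rm Var}_\pi(u)\le\mathcal V+\int_Bu^2e^b\,d\varphi\lesssim\Big(\sqrt d+\frac d{K\log d}\Big)\mathcal E\lesssim\frac d{K\log d}\,\mathcal E .$$
Hence ${\rm Gap}(P^{(K)})\gtrsim Kd^{-1}\log d$. ∎
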